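\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Robust affine control of Markov jump linear systems\\ against disturbances that react to the switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-horizon design method of Kotsalis and Lan protects a Markov jump linear system against set-bounded disturbances that are fixed before the switching path is drawn. We ask what can be certified when the disturbance reacts causally to the switching while staying, on every path, in a given intersection of $s$ origin-centered ellipsoids in $\R^n$. With $m$ modes and horizon $N$, the worst-case mean-square cost is then the value of a nonconvex program on a tree with $m^N$ scenarios. It can exceed its nonreactive counterpart by a factor of order $N$, and it is PSPACE-hard to approximate within some constant factor.

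We prove that, under an affine purified-output policy with fixed switching memory, this cost can nevertheless be approximated within a factor $O(\ln^5(2nsmN))$ by a randomized algorithm using polynomially many arithmetic operations. The ellipsoids may couple all stages, and no stability or mixing assumption is made. The main step is a nonanticipative form of the approximate $S$-lemma, whose multipliers depend on the whole switching history but are generated in one forward pass along any given path.

We also obtain a randomized design procedure of polynomial complexity. Given mean-square specifications, it either reports that no policy of the prescribed memory meets them, or returns one that meets them up to a factor of the same order against all reactive disturbances.
\end{abstract}

\section{Introduction}

We study a partially observed linear system whose matrices are selected by an observed Markov chain, and which is driven by noise and by an unknown but bounded disturbance $\zeta$. Kotsalis and Lan \cite{KL} design affine policies for such systems under specifications of the form
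\[
\forall \zeta\in\D:\quad \E[\text{convex quadratic function of the trajectory}]\le\gamma ,
\]
where $\D$ is an intersection of $s$ ellipsoids. They combine the purified outputs of \cite{BBN} with the approximate $S$-lemma \cite{NRT,JN}. The result is a semidefinite program that is tight within a factor $O(\ln s)$ and has polynomial size when the policy remembers a fixed number of modes.

The quantifier over $\zeta$ stands outside the expectation, so the disturbance takes the same values on every switching path. This is what allows the paths to be averaged out before the $S$-lemma is applied. Many disturbances are not of this kind. In the portfolio example of \cite{KL} itself, the disturbance is the error in the current regime's return multiplied by the current holding. It depends on the entire past of the chain, and only its bounds are deterministic. We therefore ask: \emph{is there still a tractable and nearly tight design procedure when the disturbance may react to the switching?} We answer this affirmatively, with a polylogarithmic tightness factor.

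The closest work is \cite{KL}. Its successor \cite{KLN} admits more general uncertainty sets, but has no switching and keeps the disturbance deterministic. The $H_\infty$ theory of jump systems \cite{CFM,SS,LS} does admit adapted disturbances, but it bounds their expected energy, and the resulting estimates can be loose by a factor of order $N$ when the bounds hold on every path (Section 5).

Finding the worst reactive disturbance is a multistage stochastic program. The general sampling bounds for such programs grow exponentially with the horizon \cite{SN}, and the approximation schemes of \cite{SwS} take the number of stages to be fixed. Recent methods evaluate a solution only along the realized path; see \cite{CCG} and the references there. The scheme of \cite{CCG} handles packing linear programs, with additive error $\varepsilon N$ and effort exponential in a power of $1/\varepsilon$. Here a convex function is to be \emph{maximized}, the constraints have no sign structure, and the error must be multiplicative. We know of no earlier polynomial algorithm for this problem with a subpolynomial approximation factor.

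Several ingredients of the proof have precedents. The updates of the multipliers follow the online primal--dual method \cite{BN}, and one of the two is in the spirit of online semidefinite covering \cite{EKN}. The growth of a one-pass linear recursion is used as a spectral test in \cite{PX}. We also use the dyadic splitting of a triangular matrix \cite{KP}, a summation by parts familiar from martingale $H^1$--BMO duality \cite{Gar}, and a tail bound of Pinelis type \cite{Pin}.

Section 2 fixes notation, and Section 3 states the problem and our contributions. Section 4 proves the two main theorems. Section 5 shows why simpler estimates fail, and Section 6 concludes. Three auxiliary proofs are in the appendices.

\section{Notation}

For vectors or matrices of equal size, $\ip{X}{Y}=\trace(X^\T Y)$ and $\|X\|^2=\ip XX$. Operator norms are written $\|\cdot\|_\op$, and $\preceq$ is the semidefinite order. The $i$-th entry of a vector $x$ is $[x]_i$, and $\one\{\cdot\}$ is an indicator. We write $\theta_0^t=(\theta_0,\dots,\theta_t)$, with $\theta_0^{-1}$ empty, $\theta=\theta_0^{N-1}$, and $\theta_{[t,T]}=(\theta_{\max\{0,t-T\}},\dots,\theta_t)$.

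As in \cite{KL}, complexity is measured in arithmetic operations on real numbers. A comparison, a square root and a draw from the uniform distribution on $[0,1)$ also count as one operation each.

\section{Problem Statement}

\subsection{System}

For $0\le t<N$ let
\begin{equation}\label{system}
\begin{aligned}
x_0&=B^{(0)}z+s_0,\\
x_{t+1}&=A_t[\theta_t]x_t+B_t[\theta_t]u_t+B_t^{(d)}[\theta_t]d_t+B_t^{(s)}[\theta_t]e_t,\\
y_t&=C_t[\theta_t]x_t+D_t^{(d)}[\theta_t]d_t+D_t^{(s)}[\theta_t]e_t .
\end{aligned}
\end{equation}
Here $\theta_t$ is an observed Markov chain with $m$ states and known law. The noise $\epsilon=(s_0,e_0,\dots,e_{N-1})$ is independent of $\theta$ and has zero mean and a known, possibly singular, covariance matrix. The disturbance is $\zeta=(z,d_0,\dots,d_{N-1})\in\R^n$. The model of \cite{KL} has $B^{(0)}=I$ and Gaussian noise. We also allow $z$ or the noise to be absent.

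\subsection{Uncertainty description}

Given matrices $Q_1,\dots,Q_s\succeq0$ with $\sum_iQ_i\succ0$, put
\[
\D=\{\zeta\in\R^n:\ \ip{\zeta}{Q_i\zeta}\le1,\ i=1,\dots,s\}.
\]
An \emph{information pattern} is a nondecreasing map $\tau:\{1,\dots,n\}\to\{0,\dots,N\}$. A random vector $\eta\in\R^n$ is \emph{nonanticipative} if there is a random element $\omega$, independent of $\theta$, such that each $[\eta]_i$ is a measurable function of $\omega$ and $\theta_0^{\tau(i)-1}$. A \emph{reactive disturbance} is a nonanticipative vector that lies in $\D$ almost surely.

In the standard pattern $\tau=0$ on the entries of $z$ and $\tau=t+1$ on those of $d_t$, so that $d_t$ knows $\theta_0^t$. Since $\omega$ may contain $\epsilon$, disturbances generated by causal feedback from the state are included. Our theorems hold for every pattern, and thus also cover delay and preview. The examples use the standard one.

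Factor $\sum_iQ_i=L_0^\T L_0$ with $L_0$ lower triangular. The substitution $\zeta\mapsto L_0\zeta$ and its inverse preserve nonanticipativity. We may therefore assume throughout that
\begin{equation}\label{normal}
\sum_iQ_i=I,\qquad\text{and hence}\qquad \{\|\zeta\|^2\le1\}\subseteq\D\subseteq\{\|\zeta\|^2\le s\}.
\end{equation}

\subsection{Affine control laws in purified outputs}

Let $\hat x_0=0$ and $\hat x_{t+1}=A_t[\theta_t]\hat x_t+B_t[\theta_t]u_t$. The purified outputs are $v_t=y_t-C_t[\theta_t]\hat x_t$. A purified-output-based (POB) policy with switching memory $T\ge0$ has the form
\[
u_t=h_t[\theta_{[t,T]}]+\sum_{i=0}^tH_i^t[\theta_{[t,T]}]\,v_i .
\]
Its coefficients form a vector $\chi$, whose dimension is polynomial for fixed $T$. For given $(\theta,\zeta,\epsilon)$ the $v_t$ do not depend on the controls. So for each $\theta$ the trajectory $w=(x_1,\dots,x_N,u_0,\dots,u_{N-1})$ is affine in $\chi$ and, separately, in $(\zeta,\epsilon)$ \cite{KL}. This is a pathwise fact and holds however $\zeta$ is generated.

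\subsection{Performance specifications}

Given matrices $R_l$, vectors $\beta_l$ and levels $\gamma_l>0$, we require
\begin{equation}\label{spec}
f_l(\chi):=\sup_{\zeta\ \mathrm{reactive}}\E\|R_lw-\beta_l\|^2\le\gamma_l,\qquad l=1,\dots,r .
\end{equation}
These are the averaged quadratic inequalities of \cite{KL} in the completed-square form used in \cite{KLN}. They need not be additive over stages. Write
\[
R_lw-\beta_l=p_l[\chi](\theta,\epsilon)+F_l[\chi](\theta)\,\zeta ,
\]
where $p_l$ and $F_l$ are affine in $\chi$. For any matrix-valued function $F(\theta)$ with $n$ columns define
\[
U(F)=\sup_{\zeta\ \mathrm{reactive}}\E\|F(\theta)\zeta\|^2 .
\]
Conditioning on $\omega$ and compactness show that the supremum is attained by a function of $\theta$ alone. With $\Psi_l(\chi)=\E\|p_l[\chi]\|^2$ and $U_l(\chi)=U(F_l[\chi])$ we have
\begin{equation}\label{split}
\Psi_l+U_l\ \le\ f_l\ \le\ \big(\sqrt{\Psi_l}+\sqrt{U_l}\big)^2 .
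\end{equation}
The first inequality follows by averaging over $\pm\zeta$, and the second is the triangle inequality.

\subsection{Contributions}

Theorem \ref{main} approximates $U(F)$ within a factor $\kappa=O(\ln^5(2nsmN))$, using only conditional second moments of $F$ along sampled paths. Proposition \ref{moments} supplies these moments for POB policies of fixed memory. Theorem \ref{design} turns the approximation into a design procedure for \eqref{spec}. Proposition \ref{gaps} shows that fixed disturbances, disturbances that know the whole path, and multipliers of bounded memory can each give estimates that are wrong by a factor of order $N$. Proposition \ref{hard}, a short consequence of \cite{CFLS}, shows that approximating $U(F)$ within some constant factor is PSPACE-hard.

\section{Convex design}

We begin with two elementary facts. The first removes the need to enforce the constraints on all $m^N$ paths at once.

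\begin{proposition}\label{stop}
For every nonanticipative $\eta$ and every $F$, $\ \E[\|F\eta\|^2\one\{\eta\in\D\}]\le U(F)$.
\end{proposition}

\begin{proof}
After conditioning on $\omega$, we may assume that $\eta$ is a function of $\theta$. Call a list of $i$ numbers, $0\le i\le n$, extendable if it forms the first $i$ entries of a point of $\D$, and fix one such point for each extendable list. Let $i$ be the largest index for which $([\eta]_1,\dots,[\eta]_i)$ is extendable, and let $\zeta\in\D$ be the chosen extension. For each $j$, the entries $[\eta]_1,\dots,[\eta]_j$ determine whether $i\ge j$. If so, $[\zeta]_j=[\eta]_j$. If not, they determine $i$ and all of $\zeta$. Thus $\zeta$ is reactive, and $\zeta=\eta$ whenever $\eta\in\D$.
\end{proof}

The second converts a crude bound on the powers of an operator into a logarithmic bound on the operator itself.

\begin{proposition}\label{power}
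Let $L$ be a linear operator on a Euclidean space with $\ip{\xi}{(I+2L)\xi}\ge0$ for all $\xi$. If $\|L^a\|_\op\le M$ for $0\le a\le k$ and $2^k\ge2M$, then $\|I+2L\|_\op\le12k$.
\end{proposition}

\begin{proof}
Put $V=(I+2L)/6$. The binomial theorem gives $\|V^k\|_\op\le M2^{-k}\le\frac12$. Since $\|(I+V)\xi\|^2\ge\|\xi\|^2+\|V\xi\|^2$, both $(I+V)^{-1}$ and $C=V(I+V)^{-1}$ are contractions. Moreover $C^k=V^k(I+V)^{-k}$ has norm at most $\frac12$, so $\|C^a\|_\op\le2^{-\lfloor a/k\rfloor}$. From $I+V=(I-C)^{-1}$ we obtain $V=\sum_{a\ge1}C^a$, and therefore $\|V\|_\op\le2k$.
\end{proof}

\subsection{A nonanticipative approximate $S$-lemma}

In this subsection $\theta$ may be any random sequence in $\{1,\dots,m\}^N$, not necessarily Markov. A \emph{moment oracle} for $F$ receives a history $\theta_0^{t-1}$ of positive probability, $0\le t\le N$. It returns
\[
\M_t=\E[F^\T F\mid\theta_0^{t-1}]
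\]
and, if $t<N$, the conditional law of $\theta_t$. We use the parameters
\begin{equation}\label{param}
\begin{gathered}
b=\lceil\log_2(4nsmN)\rceil,\qquad J=1+Nb,\qquad \ell=\lceil\log_2J\rceil,\\
\bar S=\lceil2\log_2(4J^2n^2s^3)\rceil,\qquad M=(2nsJ\bar S)^2,\qquad k=\lceil\log_2(2M)\rceil,\\
\varrho_0=(\ell+1)(\bar S+1),\qquad \varrho_1=\lceil2\ln(4nJs^2\varrho_0)\rceil,\qquad \varrho_2=\lceil2\ln(24s)\rceil ,
\end{gathered}
\end{equation}
and set
\[
\kappa=192\,k\,\varrho_0\varrho_1\varrho_2=O\big(\ln^5(2nsmN)\big).
\]

\begin{theorem}\label{main}
For every $F$, $\D$ and $\tau$ there is a nonanticipative vector $\eta$ such that
\[
\hat U:=\E\big[\|F\eta\|^2\one\{\eta\in\D\}\big]\qquad\text{satisfies}\qquad \hat U\le U(F)\le\kappa\,\hat U .
\]
Along any path, $\eta$ can be generated with a number of operations and calls to a moment oracle that is polynomial in $n,s,m,N$. For $\varepsilon,\delta\in(0,1)$, the number $\hat U$ can be estimated within relative error $\varepsilon$, with probability at least $1-\delta$, at a cost polynomial in $n,s,m,N,1/\varepsilon$ and $\ln(1/\delta)$.
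\end{theorem}

The plan is as follows. We decompose a disturbance into martingale differences, which are orthogonal for all the forms $Q_i$ at once. In these variables the cost has a diagonal part, a strictly causal part $L$, and the adjoint of $L$. The adjoint involves the future of the tree and is never computed. The powers of $L$ involve only the past. We run the first $k$ powers side by side and raise the multipliers just enough to keep them polynomially bounded. Proposition \ref{power} then bounds the cost by the multipliers, and the increments of the multipliers are in turn earned by an explicit disturbance.

\begin{proof}
The inequality $\hat U\le U:=U(F)$ is Proposition \ref{stop}. If $\E\|F\|^2=0$, take $\eta=0$. Otherwise rescale $F$ so that $\E\|F\|^2=\trace\M_0=1$. By \eqref{normal}, a unit leading eigenvector of $\M_0$ is a reactive disturbance, so $U\ge1/n$.

\medskip\noindent\textbf{Step 1: change of measure.}
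Let $\mu(\theta)=\Pr[\theta]\,\|F(\theta)\|^2$, and on the support of $\mu$ let $K=F^\T F/\|F\|^2$. Then $K\succeq0$, $\trace K=1$, and
\[
\E\|F\zeta\|^2=\E_\mu\ip{\zeta}{K\zeta}
\]
for every function $\zeta$ of $(\theta,\omega)$. The oracle gives the conditional quantities
\begin{equation}\label{tilt}
\mu(\theta_t\mid\theta_0^{t-1})=\Pr[\theta_t\mid\theta_0^{t-1}]\,\frac{\trace\M_{t+1}}{\trace\M_t},
\qquad \E_\mu[K\mid\theta_0^{t-1}]=\frac{\M_t}{\trace\M_t}.
\end{equation}
For the rest of the proof, expectations and probabilities refer to $\theta\sim\mu$.

\medskip\noindent\textbf{Step 2: fair coins and arrays.}
Generate $\theta$ from independent uniform variables $V_0,\dots,V_{N-1}$ on $[0,1)$ as follows. Given $\theta_0^{t-1}$, split $[0,1)$ into $m$ consecutive intervals with lengths $\mu(\cdot\mid\theta_0^{t-1})$, and let $\theta_t$ be the index of the interval containing $V_t$. Equivalently, given $\theta$, draw each $V_t$ uniformly from the interval of $\theta_t$. In the second description $V_t$ is a function of $\theta_0^t$ and of randomness independent of $\theta$.

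Define coins $\sigma_1,\dots,\sigma_J\in\{\pm1\}$. The first is an independent fair sign. It is followed by the first $b$ binary digits of $V_0$, written as signs, then by those of $V_1$, and so on. Let $\G_1$ be trivial and $E_1=\R^n$. If coin $j$ is a digit of $V_t$, let $\G_j$ be generated by $\sigma_1,\dots,\sigma_{j-1}$ and $\theta_0^{t-1}$, and let
\[
E_j=\{x\in\R^n:\ [x]_i=0\text{ whenever }\tau(i)\le t\}.
\]
Let $\Pi_j$ be the orthogonal projector onto $E_j$. Let $\G_j^+$ be generated by $\G_j$ and $\sigma_j$, and $\G_{J+1}$ by $\theta$ and all coins. Each $\sigma_j$ is fair and independent of $\G_j$. We have $\G_{j+1}=\G_j^+$, except that $\theta_t$ is added after the last digit of $V_t$. Put
\[
K_j=\E[K\mid\G_j],\qquad \Delta_j=\E[\sigma_jK\mid\G_j].
\]
Both matrices have operator norm at most one. Both are computable from \eqref{tilt}: the known digits confine $V_t$ to a dyadic interval, whose intersections with the $m$ intervals give the conditional law of $\theta_t$.

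An \emph{array} is a sequence $X=(X_1,\dots,X_J)$ of random matrices of a common size, such that $X_j$ is $\G_j$-measurable and has its columns in $E_j$. Its partial sums are $\bar X_j=\sum_{j'\le j}\sigma_{j'}X_{j'}$. We say that it has \emph{load} at most $S$ if $\sum_j\ip{X_j}{Q_iX_j}\le S$ for every $i$ and every outcome. For arrays $X,X'$ of equal size,
\begin{equation}\label{cross}
\E\ip{\sigma_jX'_j}{K\bar X_{j-1}}=\E\ip{X'_j}{\Delta_j\bar X_{j-1}},
\end{equation}
and consequently
\begin{equation}\label{form}
0\le\K(X):=\E\ip{\bar X_J}{K\bar X_J}=\E\sum_j\Big(\ip{X_j}{K_jX_j}+2\ip{X_j}{\Delta_j\bar X_{j-1}}\Big).
\end{equation}
By the definition of $E_j$, row $i$ of $\bar X_J$ depends only on $\sigma_1$ and $V_0,\dots,V_{\tau(i)-1}$. Hence $\bar X_Jg$ is nonanticipative for every independent random vector $g$. On histories of $\mu$-probability zero we set the remaining entries to zero; $F$ vanishes there almost surely under the original law.

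\medskip\noindent\textbf{Step 3: the multipliers.}
We maintain a vector $\lambda\in\R^s$, starting from $\lambda_i=1/(ns)$. To \emph{charge} $q\in[0,1]^s$ means to replace each $\lambda_i$ by $\lambda_i(1+q_i)$. Let $W(\lambda)=\sum_i\lambda_iQ_i$. Let $\Omega_j(\lambda)$ be the inverse of $\Pi_jW(\lambda)\Pi_j$ on $E_j$, extended by zero. Then
\[
\Omega_j(\lambda)W(\lambda)\Omega_j(\lambda)=\Omega_j(\lambda)\preceq ns\,I .
\]
We also build arrays $X^0,\dots,X^k$ of size $n\times nJ$. The first is
\[
X_j^0=(nJ)^{-1/2}\,[\,0,\dots,0,\Pi_j,0,\dots,0\,],
\]
with $\Pi_j$ in block $j$. For $j=1,\dots,J$, do the following before coin $j$ is revealed.
\begin{itemize}
\item[(A)] While some $\varphi\in E_j$ satisfies $\ip{\varphi}{K_j\varphi}>\ip{\varphi}{W(\lambda)\varphi}$, find one by symmetric Gaussian elimination and scale it so that $\max_i\ip{\varphi}{Q_i\varphi}=1$. Record $\varphi$ and charge $q_i=\ip{\varphi}{Q_i\varphi}$.
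\item[(B)] Put $Z_j=\Delta_j[\bar X^0_{j-1},\dots,\bar X^{k-1}_{j-1}]$ and $\Gamma_j=0$. Repeat the following until the step lengths $\alpha$ used at this coin sum to one. Let $G=\Omega_j(\lambda)Z_j$. Take the largest $\alpha$ that keeps this sum at most one and satisfies $\alpha\ip{G}{Q_iG}\le1$ for all $i$. Add $\alpha\Omega_j(\lambda)$ to $\Gamma_j$, and then charge $q_i=\alpha\ip{G}{Q_iG}$.
\item[(C)] Set $X_j^{a+1}=\Gamma_j\Delta_j\bar X^a_{j-1}$ for $0\le a<k$. Denote the current multipliers by $\lambda^{(j)}$.
\end{itemize}
Everything computed at coin $j$ is $\G_j$-measurable. A pass through (A) raises $\sum_i\lambda_i$ by $\ip{\varphi}{W(\lambda)\varphi}\le\ip{\varphi}{K_j\varphi}$. A pass through (B) raises it by $\alpha\ip{Z_j}{\Omega_j(\lambda)Z_j}$, so that all of (B) raises it by
\begin{equation}\label{gain}
\ip{Z_j}{\Gamma_jZ_j}=\sum_{a<k}\ip{X_j^{a+1}}{\Delta_j\bar X_{j-1}^a}.
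\end{equation}

\medskip\noindent\textbf{Step 4: bounds valid on every path.}
At any moment of the procedure, let $S_i$ be the sum of the charges $q_i$ made so far, and let $S=\max_iS_i$. Since $1+q\ge2^q$ on $[0,1]$, we have $\lambda_i\ge2^{S_i}/(ns)$. The matrix $[X_j^1,\dots,X_j^k]=\Gamma_jZ_j$ is the convex combination, with weights $\alpha$, of the matrices $G$ used at coin $j$. By convexity,
\begin{equation}\label{load}
\sum_{\varphi\ \mathrm{recorded}}\ip{\varphi}{Q_i\varphi}+\sum_{j\ \mathrm{completed}}\ \sum_{a=1}^k\ip{X_j^a}{Q_iX_j^a}\le S_i .
\end{equation}
Sum over $i$ and use \eqref{normal}. The passes through (A) have raised $\sum_i\lambda_i$ by at most $\sum\|\varphi\|^2\le sS$. As $\sum_j\|X_j^0\|^2\le1$, the Cauchy--Schwarz inequality gives $\|Z_j\|^2\le J(1+sS)$ for every coin reached so far. Therefore
\[
\frac{2^S}{ns}\le\sum_i\lambda_i\le\frac1n+sS+nsJ^2(1+sS)\le2J^2ns^2(1+S).
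\]
Since $1+S\le2\cdot2^{S/2}$, it follows that at all times
\begin{equation}\label{apriori}
S\le\bar S,\qquad \sum_i\lambda_i\le\bar\lambda:=2J^2ns^2(1+\bar S).
\end{equation}
Every pass through (A), and every pass through (B) other than the last one at a coin, adds one to some $S_i$. So the procedure terminates after at most $s\bar S+J$ passes, each of polynomial cost. Define
\[
\Lambda=\E\sum_i\lambda_i^{(J)}\ \ge\ \frac1n .
\]

\medskip\noindent\textbf{Step 5: the multipliers dominate the cost.}
We claim that every array $\xi$ with one column satisfies
\begin{equation}\label{cert}
\K(\xi)\le12k\ \E\sum_j\ip{\xi_j}{W(\lambda^{(j)})\xi_j}.
\end{equation}
Let $\Gamma_j^{-1}$ denote the inverse of $\Gamma_j$ on $E_j$. The multipliers only increase, and inversion reverses the semidefinite order. So, as a form on $E_j$, $\Gamma_j^{-1}$ lies between the values of $W(\lambda)$ at the beginning and at the end of (B). Together with the stopping rule of (A), this gives, on $E_j$,
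\begin{equation}\label{order}
K_j\preceq\Gamma_j^{-1},\qquad \frac1{ns}I\preceq\Gamma_j^{-1}\preceq W(\lambda^{(j)})\preceq\bar\lambda I .
\end{equation}
On the finite-dimensional space of one-column arrays define
\[
\ip{\xi}{\xi'}_*=\E\sum_j\ip{\xi_j}{\Gamma_j^{-1}\xi'_j},\qquad (L\xi)_j=\Gamma_j\Delta_j\bar\xi_{j-1}.
\]
By \eqref{form} and \eqref{order},
\begin{equation}\label{accr}
0\le\K(\xi)\le\ip{\xi}{(I+2L)\xi}_* .
\end{equation}
Let $\vec\xi\in\R^{nJ}$ be the stack of $\xi_1,\dots,\xi_J$. Induction on $a$, using (C), shows that for every outcome
\[
(L^a\xi)_j=\sqrt{nJ}\;X_j^a\,\vec\xi,\qquad 0\le a\le k .
\]
Step 4 gives $\sum_j\|X_j^a\|^2\le s\bar S$ for every outcome. Hence, by \eqref{order},
\[
\|L^a\xi\|_*^2\le\bar\lambda\,nJ\,s\bar S\ \E\|\vec\xi\|^2\le\bar\lambda\,n^2s^2J\bar S\,\|\xi\|_*^2\le M^2\|\xi\|_*^2 .
\]
Proposition \ref{power} and \eqref{accr} yield $\K(\xi)\le12k\|\xi\|_*^2$, and \eqref{cert} follows from \eqref{order}.

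\medskip\noindent\textbf{Step 6: $U\le48k\Lambda$.}
Let $\zeta(\theta)$ attain $U$, and put $\tilde\zeta=\sigma_1\zeta$. This vector has mean zero, lies in $\D$, and satisfies $\E\ip{\tilde\zeta}{K\tilde\zeta}=U$. Consider its conditional expectations along $\G_1\subseteq\G_1^+\subseteq\G_2\subseteq\dots\subseteq\G_{J+1}$. The increment from $\G_j$ to $\G_j^+$ is $\sigma_j\xi_j$, where $\xi_j=\E[\sigma_j\tilde\zeta\mid\G_j]$. By nonanticipativity $(I-\Pi_j)\tilde\zeta$ is $\G_j$-measurable, so $\xi_j\in E_j$. Thus $\xi$ is an array.

The only other increments are the $N$ at which some $\theta_t$ is added. Such an increment vanishes unless the $b$ digits of $V_t$ leave $\theta_t$ undetermined. That event is known before the increment and has probability at most $m2^{-b}$. The conditional second moment of any increment is at most $s$. By orthogonality of the increments,
\[
\E\|\tilde\zeta-\bar\xi_J\|^2\le Nms2^{-b}\le\frac1{4n}\le\frac U4 .
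\]
Since $K\preceq I$, the triangle inequality gives $\K(\xi)\ge U/4$.

The increments are also conditionally orthogonal for each form $Q_i$. Hence
\[
\E\Big[\sum_{j'\ge j}\ip{\xi_{j'}}{Q_i\xi_{j'}}\ \Big|\ \G_j\Big]\le\E\big[\ip{\tilde\zeta}{Q_i\tilde\zeta}\mid\G_j\big]\le1 .
\]
This conditional bound uses that the constraints hold on every path and not just on average. Put $\lambda^{(0)}=0$. The differences $\lambda_i^{(j)}-\lambda_i^{(j-1)}$ are nonnegative and $\G_j$-measurable, so
\[
\E\sum_j\lambda_i^{(j)}\ip{\xi_j}{Q_i\xi_j}
=\E\sum_j\big(\lambda_i^{(j)}-\lambda_i^{(j-1)}\big)\sum_{j'\ge j}\ip{\xi_{j'}}{Q_i\xi_{j'}}\le\E\lambda_i^{(J)} .
\]
Summing over $i$ and applying \eqref{cert}, we get $U/4\le12k\Lambda$.

\medskip\noindent\textbf{Step 7: arrays that earn $\Lambda$.}
Let $\Phi$ be the array whose $j$-th term has the vectors recorded at coin $j$ as columns. Reserve a separate block of $s\bar S$ columns for each coin and fill unused places with zeros. In one further block, put $n^{-1/2}I$ at coin $1$ and zero at the other coins. The terms of $\Phi$ occupy disjoint columns and $\trace K_1=1$, so
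\[
\K(\Phi)=\frac1n+\E\sum_j\ \sum_{\varphi\text{ recorded at }j}\ip{\varphi}{K_j\varphi}.
\]
Adding up the increments of $\sum_i\lambda_i$ and using \eqref{gain} and \eqref{cross}, we obtain
\begin{equation}\label{tri}
\Lambda\le\K(\Phi)+\sum_{a<k}\ \sum_{j'<j}\E\ip{\sigma_jX_j^{a+1}}{K\sigma_{j'}X_{j'}^a}.
\end{equation}

Let $X=[X^0,\dots,X^k]$. For a set $\mathcal I$ of coins write $X(\mathcal I)=\sum_{j\in\mathcal I}\sigma_jX_j$, and similarly $X^a(\mathcal I)$. For $0\le\nu<\ell$, partition $\{1,\dots,J\}$ into consecutive blocks of length $2^\nu$, the last possibly shorter. Pair the first block with the second, the third with the fourth, and so on. Each $j'<j$ falls into a pair of blocks, $j'\in\mathcal I'$ and $j\in\mathcal I$, for exactly one $\nu$. As $K\succeq0$, the contribution of such a pair of blocks to \eqref{tri} is
\[
\sum_{a<k}\E\ip{X^{a+1}(\mathcal I)}{KX^a(\mathcal I')}\le\tfrac12\E\ip{X(\mathcal I)}{KX(\mathcal I)}+\tfrac12\E\ip{X(\mathcal I')}{KX(\mathcal I')}.
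\]
Let $X^{[\nu]}$ be the array obtained from $X$ by giving each block of level $\nu$ its own set of columns. Then $\K(X^{[\nu]})=\sum_{\mathcal I}\E\ip{X(\mathcal I)}{KX(\mathcal I)}$, the sum being over the blocks of that level. Hence
\begin{equation}\label{earn}
\Lambda\le\K(\Phi)+\sum_{\nu<\ell}\K(X^{[\nu]}).
\end{equation}
By \eqref{load} and \eqref{apriori}, each of these $\ell+1$ arrays has load at most $\bar S+1$.

\medskip\noindent\textbf{Step 8: rounding.}
Choose one of the $\ell+1$ arrays uniformly and independently of everything else. Divide it by $\sqrt{\bar S+1}$, so that it has load at most one, and let $Y$ be its last partial sum. Then $\|Y\|^2\le Js$ always, and $\E\ip{Y}{KY}\ge\Lambda/\varrho_0$ by \eqref{earn}. We use the following tail bound, proved in Appendix A1. If the $\sigma_j$ are fair coins, each independent of the past, and the $\psi_j$ are predictable elements of a Euclidean space with $\sum_j\|\psi_j\|^2\le1$, then
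\begin{equation}\label{tail}
\Pr\Big[\big\|\textstyle\sum_j\sigma_j\psi_j\big\|^2>\varrho\Big]\le2e^{-\varrho/2}.
\end{equation}
Let $\mathcal E$ be the event that $\ip{Y}{Q_iY}\le\varrho_1$ for all $i$. By \eqref{tail}, \eqref{param} and $\Lambda\ge1/n$,
\[
\E\big[\ip{Y}{KY}\one\{\mathcal E\}\big]\ge\frac{\Lambda}{\varrho_0}-Js\cdot2se^{-\varrho_1/2}\ge\frac{\Lambda}{2\varrho_0}.
\]
Let $g$ be a vector of new independent fair signs, and define
\[
\eta=Yg/\sqrt{\varrho_1\varrho_2}.
\]
This vector is nonanticipative by Step 2. Condition on everything except $g$, and suppose that $\mathcal E$ holds. Applying \eqref{tail} to the columns of $Q_i^{1/2}Y/\sqrt{\varrho_1}$ gives $\Pr_g[\eta\notin\D]\le2se^{-\varrho_2/2}\le1/12$. A positive semidefinite quadratic form in independent signs has second moment at most three times its squared mean. By the Cauchy--Schwarz inequality, the event $\eta\notin\D$ thus carries at most half of $\E_g\ip{\eta}{K\eta}=\ip{Y}{KY}/(\varrho_1\varrho_2)$. Consequently
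\[
\hat U=\E\big[\ip{\eta}{K\eta}\one\{\eta\in\D\}\big]\ge\frac{\Lambda}{4\varrho_0\varrho_1\varrho_2}\ge\frac U\kappa .
\]

Finally, \eqref{tilt} and Step 4 let us sample $(\theta,\eta)$, with $\theta\sim\mu$, at polynomial cost. The variable $\ip{\eta}{K\eta}\one\{\eta\in\D\}$ lies in $[0,s]$ and has mean at least $1/(n\kappa)$. The assertion on estimating $\hat U$ follows from Hoeffding's inequality.
\end{proof}

\subsection{Polynomial-time computation of the moments}

The following is a conditional version of the recursions in \cite[Section 4.4]{KL}. It is proved in Appendix A2.

\begin{proposition}\label{moments}
Fix $T$. For POB policies $\chi,\chi'$ of memory $T$ and a history $\theta_0^{t-1}$ of positive probability, the quantities $\E[F_l[\chi]^\T F_l[\chi']\mid\theta_0^{t-1}]$ and $\E\ip{p_l[\chi]}{p_l[\chi']}$ can be computed with a number of operations polynomial in $m$, $N$ and the dimensions of the data.
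\end{proposition}

So Theorem \ref{main} applies to $F_l[\chi]$. By \eqref{split}, the resulting $\hat U$ satisfies
\[
\Psi_l(\chi)+\hat U\ \le\ f_l(\chi)\ \le\ (1+\kappa)\big(\Psi_l(\chi)+\hat U\big).
\]
This settles the analysis of a given policy.

\subsection{Design of the policy}

The estimate $\hat U$ need not be convex in $\chi$. However, the vector $\eta$ constructed for one policy gives a convex lower bound on the cost of every other policy, and this suffices.

\begin{theorem}\label{design}
Fix $T$, and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm whose number of operations is polynomial in $m,N,s,r$, the dimensions of the data, $1/\varepsilon$ and $\ln(1/\delta)$, and which with probability at least $1-\delta$ does one of the following.
\begin{itemize}
\item[(i)] It correctly reports that no POB policy of memory $T$ satisfies \eqref{spec}.
\item[(ii)] It returns a POB policy $\chi$ of memory $T$ with
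\begin{equation}\label{out}
\Psi_l(\chi)+U_l(\chi)/\kappa\le(1+\varepsilon)\gamma_l,\qquad l=1,\dots,r .
\end{equation}
\end{itemize}
A policy with property \eqref{out} satisfies \eqref{spec} at the levels $(1+\varepsilon)(1+\kappa)\gamma_l$. It also satisfies \eqref{spec} at the levels $(1+\varepsilon)^2\gamma_l$ when $\D$ is replaced by $\sqrt{\varepsilon/\kappa}\,\D$.
\end{theorem}

\begin{proof}
The last two assertions follow from \eqref{split} and
\[
(\sqrt\Psi+\sqrt{cU})^2\le(1+c\kappa)(\Psi+U/\kappa),
\]
applied with $c=1$ and $c=\varepsilon/\kappa$.

Rescale so that every $\gamma_l=1$. Consider tuples $a=(p_l,F_l)_{l\le r}$ with the Hilbert norm $\|a\|^2=\sum_l\E(\|p_l\|^2+\|F_l\|^2)$. The policies of memory $T$ give an affine subspace $\mathcal A$ of polynomial dimension. By Proposition \ref{moments} we can compute its point $a_0$ of least norm and an orthonormal basis of its direction space, all expressed through policy coefficients.

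Put $\rho=\sqrt{rn}$. If $a_*\in\mathcal A$ satisfies \eqref{spec}, then $\Psi_l(a_*)+U_l(a_*)\le1$ for all $l$. Since $\E\|F\|^2\le nU(F)$, this implies $\|a_0-a_*\|\le\|a_*\|\le\rho$.

Start at $a_0$. At the current point $a=(p_l,F_l)_l$, with $\|a\|\le2\rho$, let $\eta_l$ be the vector of Theorem \ref{main} for $F_l$. For $a'=(p'_l,F'_l)_l$ define
\[
\phi_l(a')=\E\|p_l'\|^2+\E\big[\|F_l'\eta_l\|^2\,\one\{\eta_l\in\D,\ F_l(\theta)\ne0\}\big].
\]
This is a positive semidefinite quadratic form in $a'$. By \eqref{normal}, Proposition \ref{stop} and Theorem \ref{main}, respectively,
\begin{equation}\label{minorant}
\phi_l(a')\le s\|a'\|^2,\qquad \phi_l(a')\le\Psi_l(a')+U_l(a'),\qquad \phi_l(a)\ge\Psi_l(a)+U_l(a)/\kappa .
\end{equation}

We can estimate $\phi_l$ and its gradient along $\mathcal A$ at $a$ to any inverse polynomial accuracy. The part involving $p_l$ is known exactly. For the other part let $c_l=\E\|F_l\|^2\le4\rho^2$; if $c_l=0$ there is nothing to estimate. Otherwise, its derivative in a unit direction $a'$ is the mean of
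\[
2c_l\,\frac{\ip{F_l\eta_l}{F'_l\eta_l}}{\|F_l\|^2}\,\one\{\eta_l\in\D\}
\]
under the law $\mu(\theta)=\Pr[\theta]\|F_l(\theta)\|^2/c_l$, which we can sample. The second moment of this variable is at most $4c_ls^2\,\E\|F'_l\|^2\le16\rho^2s^2$. The value of this part is likewise the mean of a variable in $[0,c_ls]$. Medians of sample means therefore give the required accuracy, at a cost logarithmic in the inverse failure probability. We divide $\delta$ among the polynomially many estimates below, and assume from now on that all are accurate.

Estimate each $\phi_l(a)$ within $\varepsilon/4$. If all the estimates are at most $1+3\varepsilon/4$, return $a$. Then \eqref{out} holds by \eqref{minorant}. Otherwise choose $l$ whose estimate is larger, so that $\phi_l(a)\ge1+\varepsilon/2$. The gradient $g$ of $\phi_l$ along $\mathcal A$ at $a$ has norm at most $\bar g=4s\rho$. Compute $\hat g$ with $\|\hat g-g\|\le\varepsilon/(4\rho)$, and move to
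\[
a^+=a-\frac{\varepsilon}{16\bar g^2}\,\hat g .
\]
Report infeasibility if an iterate has norm greater than $2\rho$, or if the number of moves exceeds $64\bar g^2\rho^2/\varepsilon^2$.

To see that this report is correct, suppose that $a_*$ satisfies \eqref{spec} and, inductively, that $\|a-a_*\|\le\rho$. By convexity and \eqref{minorant}, $\ip{g}{a-a_*}\ge\phi_l(a)-\phi_l(a_*)\ge\varepsilon/2$. Thus $\ip{\hat g}{a-a_*}\ge\varepsilon/4$, while $\|\hat g\|\le2\bar g$. It follows that
\[
\|a^+-a_*\|^2\le\|a-a_*\|^2-\frac{\varepsilon^2}{64\bar g^2}.
\]
So all iterates have norm at most $2\rho$, and there are at most $64\bar g^2\rho^2/\varepsilon^2$ moves.
\end{proof}

\section{Illustration: the failure of simpler estimates}

There are three obvious ways to avoid the scenario tree. One may keep the disturbance fixed, as in \cite{KL}. One may let it know the whole path and then sample paths. Or one may use a scaled bounded real lemma, with multipliers that remember a few modes. In the following examples the modes are independent and take two values, $z$ and the noise are absent, the initial state is zero, and $\D=\{|d_t|\le1,\ 0\le t<N\}$.

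\begin{proposition}\label{gaps}
\begin{itemize}
\item[(i)] There is an instance with $T=0$ whose unique optimal POB policy against fixed disturbances has worst-case cost $N/2$ against them, and at least $N(N+1)/4$ against reactive disturbances. Another policy of the same memory has cost at most $N$ against all reactive disturbances.
\item[(ii)] There is an instance with $U(F)=N-1$ and $\E\max_{\zeta\in\D}\|F\zeta\|^2=(N-1)^2$.
\item[(iii)] For every $T$ there is an instance with $U(F)\le4(T+2)N$ and the following property. If nonnegative functions $\lambda_t$ of $\theta_{[t,T]}$ satisfy $\E\|Fd\|^2\le\E\sum_t\lambda_td_t^2$ for all bounded nonanticipative $d$, then the bound $\sum_t\E\lambda_t$ that they certify is at least $N^2/e$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let the $\theta_t$ be fair signs, $x_{t+1}=x_t+\theta_t(u_t+d_t)$ and $y_t=d_t$, with cost $x_N^2+\sum_tu_t^2$. A policy of memory zero has the form $u_t=\alpha_t(d)+\theta_t\alpha'_t(d)$, with $\alpha_t,\alpha_t'$ affine. For fixed $d$ its expected cost is
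\[
\sum_t\big((d_t+\alpha_t)^2+\alpha_t^2+(\alpha'_t)^2\big)+\Big(\sum_t\alpha'_t\Big)^2\ \ge\ \frac12\sum_td_t^2 ,
\]
with equality exactly when all $\alpha_t=-d_t/2$ and $\alpha'_t=0$. Evaluation at the vertices of $\D$ shows that $u_t=-d_t/2$ is the unique optimum and has value $N/2$. The reactive disturbance $d_t=\theta_t$ raises its cost to $N^2/4+N/4$. The policy $u_t=-d_t$ never costs more than $N$.

(ii) With fair signs and one extra state to store $d_{t-1}$, take $Fd=\sum_{t=1}^{N-1}\theta_td_{t-1}$. For nonanticipative $d$ the summands are orthogonal, whereas $d_{t-1}=\theta_t$ makes each of them equal to one.

(iii) Let $p=1-1/(T+2)$. Let $a_t$, a function of $\theta_t$, equal $p^{-1/2}$ with probability $p$ and zero otherwise. Take $x_{t+1}=a_t(x_t+d_t)$ and $Fd=x_N$. All coefficients are nonnegative, so $d_t\equiv1$ is worst. As $\E a_t^2=1$ and $\E a_t=\sqrt p$,
\[
U(F)=\sum_{t,t'}p^{|t-t'|/2}\le N\frac{1+\sqrt p}{1-\sqrt p}\le4(T+2)N .
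\]
Now test the multipliers on $d_t=\prod_{0\le t'<t-T}a_{t'}$. This variable is independent of $\theta_{[t,T]}$ and has $\E d_t^2=1$, so $\sum_t\E\lambda_t\ge\E x_N^2$. With probability $p^N$ no $a_t$ vanishes, and then $x_N\ge Np^{(T-N)/2}$. Hence $\E x_N^2\ge N^2p^T\ge N^2/e$.
\end{proof}

In (i) the $S$-lemma bound is exact at the policy $u_t=-d_t/2$, with all multipliers equal to $1/2$. So this is the policy that the program of \cite{KL} selects when $\gamma$ is minimized. Reaction can thus spoil the choice of the policy as well as the certified level.

The next statement is derived in Appendix A3 from a theorem of Condon, Feigenbaum, Lund and Shor.

\begin{proposition}\label{hard}
There is a constant $c>1$ such that approximating $U(F)$ within the factor $c$ is PSPACE-hard. This holds for systems \eqref{system} with integer matrices, no control or noise, two independent equiprobable modes, and $\D$ a cube.
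\end{proposition}

\section{Summary and Outlook}

Robust affine design for Markov jump linear systems remains tractable, up to a polylogarithmic factor, when the bounded disturbance reacts to the switching. Multipliers of bounded memory cannot achieve this. The multipliers constructed here remember the entire history, but they need to be evaluated only along sampled paths.

The result is a complexity bound. Its constants are large, so that it improves on the trivial factor $ns$ from \eqref{normal} only for very large instances, and we have not analyzed rounding errors. Optimality is measured within POB policies of the given memory, and the covariance constraints of \cite{KL} are not treated. We do not know whether the factor $O(\ln s)$ available for fixed disturbances can be attained in polynomial time for reactive ones.

\section{Appendices}

\subsection*{A1}

\emph{Proof of \eqref{tail}.} For $c>0$ the function $t\mapsto\cosh(c\sqrt t)$ is convex on $[0,\infty)$. Hence, for fixed $\|x\|$ and $\|\psi\|$, the average of $\cosh(c\|x\pm\psi\|)$ over the two signs increases with $|\ip{x}{\psi}|$. It is therefore at most its value for collinear vectors, namely
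\[
\cosh(c\|x\|)\cosh(c\|\psi\|)\le\cosh(c\|x\|)\,e^{c^2\|\psi\|^2/2}.
\]
So $\cosh\big(c\|\sum_{j'\le j}\sigma_{j'}\psi_{j'}\|\big)\exp\big(-\frac{c^2}2\sum_{j'\le j}\|\psi_{j'}\|^2\big)$ is a supermartingale starting at one. This gives $\E\cosh(c\|\sum_j\sigma_j\psi_j\|)\le e^{c^2/2}$. Apply Markov's inequality with $c=\sqrt\varrho$. \qed

\subsection*{A2}

\emph{Proof of Proposition \ref{moments}.} Treat $\zeta$ and $\epsilon$ as fixed vectors. Let $\xi_t$ collect $1$, $\zeta$, $\epsilon$ and, for both policies, the values of $x$ and $\hat x$ up to time $t$ and those of $u$ and $v$ before time $t$. Pad it with zeros to a fixed polynomial length. Then $\xi_{t+1}=\mathbb A_t[\theta_{[t,T]}]\,\xi_t$ with explicit matrices $\mathbb A_t$. The inner product of the two residuals $R_lw-\beta_l$ is $\ip{\xi_N}{P_N\xi_N}$ for an explicit constant matrix $P_N$. Define, backward in time,
\[
P_t[\theta_{[t-1,T]}]=\sum_{\theta_t}\Pr[\theta_t\mid\theta_{t-1}]\ \mathbb A_t[\theta_{[t,T]}]^\T\,P_{t+1}[\theta_{[t,T]}]\,\mathbb A_t[\theta_{[t,T]}],
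\]
using the initial distribution when $t=0$. Each stage involves at most $m^{T+1}$ matrices. We do not symmetrize $P_N$, so that it represents the bilinear form pairing the residual of $\chi$ with that of $\chi'$. By the Markov property, the conditional expectation of this form given $\theta_0^{t-1}$, as a form in $\xi_0$, has the matrix
\[
(\mathbb A_{t-1}\cdots\mathbb A_0)^\T P_t\,(\mathbb A_{t-1}\cdots\mathbb A_0).
\]
Express $\xi_0$ linearly through $(1,\zeta,\epsilon)$. The $(\zeta,\zeta)$ block is the first required quantity. For $t=0$, pairing the block of $(1,\epsilon)$ with the second moment matrix of $(1,\epsilon)$ gives the second. \qed

\subsection*{A3}

\emph{Proof of Proposition \ref{hard}.} Consider a 3CNF formula whose variables are set in a given order, alternately by a player and by a fair coin. Let $\mathrm{Opt}$ be the largest expected number of satisfied clauses that the player can achieve. It is PSPACE-hard to approximate $\mathrm{Opt}$ within some constant factor greater than one \cite{CFLS}. If there are $q$ clauses, then $\mathrm{Opt}\ge q/2$.

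The gadget of \cite{GJS} replaces a clause by ten clauses of at most two literals and one new variable. For the best value of that variable, seven of the ten hold if the original clause holds, and six otherwise. Let the player set the new variables last. The optimal value becomes $6q+\mathrm{Opt}$, which is again PSPACE-hard to approximate within some constant factor.

Use one stage for each variable, fair signs $\theta_t$, and scalars $z,d_t\in[-1,1]$. Let the state store $z$ and, at stage $t$, either $d_t$ for a player's variable or $\theta_tz$ for a coin. Represent a literal by the stored value or its negative. For a clause with literals $a,a'$, possibly equal, add
\[
(z+a)^2+(z+a')^2+(a-a')^2
\]
to the terminal cost. For $z=1$ and $a,a'\in\{\pm1\}$, this is $8$ if the clause holds and $0$ otherwise. The expected cost is an even convex function of the disturbance values at the nodes of the tree. Its maximum is therefore attained with all these values equal to $\pm1$ and with $z=1$. Hence $U(F)=8(6q+\mathrm{Opt})$. \qed

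\begin{thebibliography}{99}

\bibitem{KL} G. Kotsalis, G. Lan, Robust affine control of linear stochastic systems. arXiv:1801.00170, 2018.

\bibitem{BBN} A. Ben-Tal, S. Boyd, A. Nemirovski, Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. {\it Math. Programming} 107:63--89, 2006.

\bibitem{NRT} A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center. {\it Math. Programming} 86(3):463--473, 1999.

\bibitem{JN} A. Juditsky, A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. {\it Ann. Statist.} 46(4):1603--1629, 2018.

\bibitem{KLN} G. Kotsalis, G. Lan, A. Nemirovski, Convex optimization for finite-horizon robust covariance control of linear stochastic systems. {\it SIAM J. Control Optim.} 59(1):296--319, 2021; arXiv:2007.00132.

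\bibitem{CFM} O. L. V. Costa, M. D. Fragoso, R. P. Marques, {\it Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

\bibitem{SS} P. Seiler, R. Sengupta, A bounded real lemma for jump systems. {\it IEEE Trans. Automat. Control} 48(9):1651--1654, 2003.

\bibitem{LS} C. C. Lutz, D. J. Stilwell, Stability and disturbance attenuation for a switched Markov jump linear system. arXiv:1411.5923, 2014.

\bibitem{SN} A. Shapiro, A. Nemirovski, On complexity of stochastic programming problems. In {\it Continuous Optimization}, 111--146. Springer, 2005.

\bibitem{SwS} C. Swamy, D. B. Shmoys, Sampling-based approximation algorithms for multistage stochastic optimization. {\it SIAM J. Comput.} 41(4):975--1004, 2012.

\bibitem{CCG} S. Cetin, Y. Chen, D. A. Goldberg, Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

\bibitem{BN} N. Buchbinder, J. Naor, Online primal-dual algorithms for covering and packing. {\it Math. Oper. Res.} 34(2):270--286, 2009.

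\bibitem{EKN} N. Elad, S. Kale, J. Naor, Online semidefinite programming. {\it Proceedings of ICALP}, 2016.

\bibitem{PX} E. Price, Z. Xun, Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

\bibitem{KP} S. Kwapie\'n, A. Pe{\l}czy\'nski, The main triangle projection in matrix spaces and its applications. {\it Studia Math.} 34:43--68, 1970.

\bibitem{Gar} A. M. Garsia, {\it Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.

\bibitem{Pin} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.} 22(4):1679--1706, 1994.

\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions. {\it SIAM J. Comput.} 26(2):369--400, 1997.

\bibitem{GJS} M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems. {\it Theoret. Comput. Sci.} 1(3):237--267, 1976.

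\end{thebibliography}
\end{document}
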